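# THE UNIFORM ERROR OF THE TAUT STRING FOR DENSITIES AND SPECTRAL DENSITIES

Claude

*Autonomous unpublished manuscript*

This paper determines the asymptotic distribution of the largest error of the taut string density. A single formula covers narrow and wide tubes and densities with any number of modes. It gives the exact size of the error and shows a transition at tube radii of order $(\log n/n)^{2/3}$. For narrow tubes it gives a Gumbel law free of the derivatives of the density. The radii which recover the modality are characterized, and the results on the uniform error are carried over to spectral densities.

**1. Contents.** Section 1.1 recalls the main theorem of Davies and Kovac (2004) and describes how it is improved, and Section 1.2 discusses related work. Section 2 introduces the crossing rate in terms of which the results are expressed. The theorems for densities are stated in Section 3 and those for spectral densities in Section 4. Section 5 contains the proofs.

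1.1. *The uniform error problem.* Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$ and distribution function $F$. Let $S_n$ be the taut string through the Kolmogorov tube of radius $\varepsilon_n$ about the empirical distribution function, and let $s_n$ be its left derivative. Put
$$h_n=(\log n/n)^{1/3}.$$

Theorem 4.2 of Davies and Kovac (2004) concerns a smooth $f$ with nondegenerate local extremes $t_1,\dots,t_k$. The radius is $C/\sqrt n$, where first $n$ and then $C$ tends to infinity. The theorem says that the extreme intervals of $s_n$ cover the $t_i$, have lengths of order $n^{-1/6}$ and carry an error $O(n^{-1/3})$. Away from them the knot spacings and the error are $O(h_n)$. The error bounds are upper bounds, with unspecified constants, for one order of the radius. This leaves the following problem.

PROBLEM 1.1 (Uniform error problem). Given radii $\varepsilon_n$ and a closed interval $K\subset(0,1)$, find the asymptotic size and distribution of $\sup_K|s_n-f|$.

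We treat all radii tending to zero which are at least $(\log n)^7/n$. If $f$ is positive and not constant on $K$, the size is as follows, with all maxima taken over $K$.

| Radius | Uniform error, up to a factor $1+o_P(1)$ |
|---|---|
| $\varepsilon_n\ll h_n^2$ | $(\max f)\,\log(1/(n\varepsilon_n^2))/(4n\varepsilon_n)$ |
| $\varepsilon_n\asymp h_n^2$ | $\max r_n$, with $r_n$ given by (3.2) |
| $h_n^2\ll\varepsilon_n\ll h_n^{3/2}$ | $(2\max f\lvert f'\rvert)^{1/3}h_n$ |
| $h_n^{3/2}\ll\varepsilon_n\ll1$ | $\frac12(9\max\lvert f''(t_i)\rvert\,\varepsilon_n^2)^{1/3}$ |

The first three rows need only a Lipschitz derivative, and no neighborhoods of the extremes are removed. The last row holds under the conditions of Davies and Kovac when $K$ contains an extreme. The radius $C/\sqrt n$ belongs to the third row for every fixed $C>0$.

Our main result, Theorem 3.1, gives the asymptotic distribution throughout the first three rows. Theorem 3.3 deals with the last row. It also extends the five statements of Davies and Kovac to all radii $\varepsilon_n\gg n^{-3/5}$, shows that this range is sharp for the modality, and corrects one of their constants.

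1.2. *Previous work.* Most of the theory concerns regression, where the taut string is the total variation penalized least squares estimator. Mammen and van de Geer (1997) obtained the optimal mean square rate for radii of order $n^{-2/3}$, and Chernoff's limit law at a fixed point for wider tubes. Upper bounds for uniform and pointwise errors are due to Davies and Kovac (2001), Dümbgen and Kovac (2009) and Chatterjee (2024).

Ghoshal, Goswami and Chatterjee (2026) found the limit law at a fixed point of a constant piece of the signal. Ota, Kuzumoto and Imaizumi (2027) reduced the pointwise law for narrower tubes to an exit problem and obtained logistic limits. We know of no limit law or exact constant for the uniform error of the taut string.

The closest result is the Gumbel law of Durot, Kulikov and Lopuhaä (2012), which builds on Hooghiemstra and Lopuhaä (1998). It concerns the standardized uniform error of the Grenander estimator when $f'$ is bounded away from zero. This corresponds to a wide tube on a strictly monotone stretch. It does not apply to narrow tubes, where the string is not locally monotone, and our proof is different.

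Several ideas are borrowed. Lemma 5.2 adapts the representation of a cusum scheme by repeated sequential tests due to Page (1954). The change of measure behind (2.2) follows Groeneboom (1989). A variational problem related to that of Lemma 5.3 appears in Dümbgen, Wellner and Wolff (2016). The construction in Section 5.5 goes back to Hartigan and Hartigan (1985) and to the excess mass of Müller and Sawitzki (1991). The order $n^{-3/5}$ is that of the dip of a smooth unimodal density [Cheng and Hall (1998)].

**2. Taut strings and boundary crossings.**

2.1. *Taut strings.* We always assume $\varepsilon_n\ge1/n$. The string joins $(X_{(1)},0)$ to $(X_{(n)},1)$. Let $H_n$ be the polygon which passes through $(X_{(i)},(i-\frac12)/n)$ for $1<i<n$, equals 0 on $[0,X_{(1)}]$ and equals 1 on $[X_{(n)},1]$. Put $\varepsilon'=\varepsilon_n-1/(2n)$. Writing the constraints at the data points in terms of $H_n$ gives the usual properties:

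(i) $S_n$ is piecewise linear, agrees with $H_n$ at both ends and satisfies $|S_n-H_n|\le\varepsilon'$;

(ii) $s_n$ increases only where $S_n=H_n+\varepsilon'$;

(iii) $s_n$ decreases only where $S_n=H_n-\varepsilon'$.

These properties determine $S_n$. Indeed, two such functions satisfy $\int(s-\tilde s)^2=-\int(S-\tilde S)\,d(s-\tilde s)\le0$.

2.2. *The crossing rate.* Let $W$ be a standard Brownian motion, and let $d,\varepsilon,v>0$ and $L\ge0$. For $0<y<2\varepsilon$ let $p(y)$ be the probability that
$$y+\sqrt v\,W(x)-dx+\tfrac12Lx^2,\qquad x\ge0,$$
reaches $2\varepsilon$ before 0. Define the crossing rate
$$\mu(d,L,\varepsilon,v)=d\,\lim_{y\downarrow0}p(y)/y.\tag{2.1}$$
It will turn out to be the rate per unit length at which $s_n-f$ exceeds a high level $d$, when $|f'|=L$ and the noise has variance $v$ per unit length.

We show in Section 5.2 that the limit exists and that
$$\mu=d\int_0^\infty\exp\Big\{-\frac{2\varepsilon(d-Lx)}{v}-\frac1{2v}\int_0^x(d-Lu)^2\,du\Big\}\,m(\mathrm dx).\tag{2.2}$$
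Here $m$ is the measure with Laplace transform $q\mapsto1/\chi_q(2\varepsilon)$, and $\chi_q$ solves the Airy equation
$$v^2\chi''(y)=2(qv+Ly)\chi(y),\qquad\chi(0)=0,\quad\chi'(0)=1.$$
By (2.1), $\mu$ is nondecreasing in $L$. For $L=0$ the ruin formula gives
$$\mu(d,0,\varepsilon,v)=\frac{2d^2/v}{e^{4\varepsilon d/v}-1}.\tag{2.3}$$

**3. Asymptotics on test beds.** We write $\varphi=f$ wherever $f$ plays the role of a variance, because $\varphi$ will be different in Section 4. Put
$$\rho_n=\max\Big\{h_n,\frac{\log n}{n\varepsilon_n}\Big\},\qquad w_n=\frac{\log n}{n\rho_n^2}.$$
These will be the orders of the height and of the width of the largest errors.

TEST BED 3.1.

(i) $f$ has a Lipschitz derivative on $[0,1]$.

(ii) $K\subset(0,1)$ is a closed interval of positive length on which $f>0$.

(iii) $\varepsilon_n\ge(\log n)^7/n$ and $\varepsilon_n=o((\log n/n)^{1/2})$.

THEOREM 3.1. *Consider Test bed 3.1. Let $d_n$ be functions on $K$ such that the $d_n/\rho_n$ are uniformly Lipschitz and uniformly bounded away from 0 and $\infty$. Then*
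$$\mathbb P\big(|s_n-f|\le d_n\text{ on }K\big)-\exp\Big\{-2\int_K\mu\Big(d_n(t),|f'(t)|,\varepsilon_n,\frac{\varphi(t)}n\Big)\,\mathrm dt\Big\}\longrightarrow0.\tag{3.1}$$

The next theorem shows that the error has exact order $\rho_n$ when $f$ is not constant on $K$. Constant $d_n$ in (3.1) therefore give its whole distribution function. Put $\sigma_n(t)^2=2\varphi(t)\log(1/w_n)/n$ and, with $L=|f'(t)|$,
$$r_n(t)=\max\Big\{\big(3L\sigma_n(t)^2\big)^{1/3},\ \sup_{x>0,\ Lx^2\le4\varepsilon_n}\Big(\frac{\sigma_n(t)}{\sqrt x}-\frac{2\varepsilon_n}x+\frac{Lx}2\Big)\Big\}.\tag{3.2}$$

THEOREM 3.2. *Consider Test bed 3.1.*

(a) *If $f$ is not constant on $K$, then $\max_Kr_n\asymp\rho_n$ and*
$$\sup_K|s_n-f|=(1+o_P(1))\max_Kr_n.$$
*Moreover,*
$$\max_Kr_n\sim\begin{cases}(\max_K\varphi)\,\log(1/(n\varepsilon_n^2))/(4n\varepsilon_n),&\varepsilon_n/h_n^2\to0,\\[2pt](2\max_K\varphi|f'|)^{1/3}h_n,&\varepsilon_n/h_n^2\to\infty.\end{cases}$$

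(b) *If $n^2\varepsilon_n^3=o(\log n)$ and $N_n=(4n\varepsilon_n^2)^{-1}\int_K\varphi$, then for every real $x$*
$$\mathbb P\Big(4n\varepsilon_n\sup_K\frac{|s_n-f|}{\varphi}\le\log N_n+2\log\log N_n+x\Big)\longrightarrow\exp(-e^{-x}).$$

The two terms of (3.2) describe two ways of making a large error. In the first the noise cancels the slope of $f$ and the string has a long linear piece. In the second the noise carries the string across the tube and $s_n$ has a spike.

For $L>0$, substitute $x=\beta(3\sigma_n^2/L^2)^{1/3}$. This shows that the first term attains the maximum exactly when
$$\varepsilon_n\ge\theta\,(9\sigma_n(t)^4/L)^{1/3},\qquad\theta=\tfrac12\max_{0\le\beta\le1/3}\big\{\sqrt{\beta/3}-\beta+\beta^2/2\big\}\approx0.0438.$$
Radii of order $n^{-2/3}$, the usual choice for squared error, lie below this threshold. They lose a factor $(\log n)^{2/3}$ in the uniform norm.

Part (b) covers these radii. As $\rho_n\log n\to0$, it remains true when $\varphi=f$ is replaced by $s_n$. It thus yields an asymptotically exact confidence band which requires no estimate of a derivative.

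We now turn to the conditions of Davies and Kovac.

TEST BED 3.2.

(i) $f$ has a bounded second derivative on $[0,1]$.

(ii) The zeros of $f'$ in $[0,1]$ are $0<t_1<\dots<t_k<1$, and $\kappa_i=|f''(t_i)|>0$.

Put $t_0=0$ and $t_{k+1}=1$. Let $I_0$ and $I_{k+1}$ be the first and last intervals of constancy of $s_n$.

THEOREM 3.3. *Consider Test bed 3.2, and let $\varepsilon_n\to0$ and $n^{3/5}\varepsilon_n\to\infty$. Below, $A$ depends only on $f$.*

(a) *With probability tending to one, $s_n$ has exactly $k$ interior local extremes, attained on intervals $I_i\ni t_i$.*

(b) *For $1\le i\le k$ we have $|I_i|=(1+o_P(1))(24\varepsilon_n/\kappa_i)^{1/3}$. For $i=0,k+1$ we have $|I_i|=(1+o_P(1))(2\varepsilon_n/|f'(t_i)|)^{1/2}$.*

(c) *With probability tending to one, every $t\in[X_{(1)},X_{(n)}]\setminus\bigcup_0^{k+1}I_i$ lies in an interval of constancy of length at most $A|f'(t)|^{-2/3}h_n$.*

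(d) *With probability tending to one, $|s_n(t)-f(t)|\le A|f'(t)|^{1/3}h_n$ for all such $t$. Theorems 3.1 and 3.2(a) hold without the condition $\varepsilon_n=o((\log n/n)^{1/2})$ if the error is taken over $K\setminus\bigcup I_i$.*

(e) *For $1\le i\le k$, with probability tending to one,*
$$\sup_{I_i}|s_n-f|=|s_n(t_i)-f(t_i)|=(1+o_P(1))\,\tfrac12(9\kappa_i\varepsilon_n^2)^{1/3}.$$
*Let $\lambda_{i,n}$ be the level which cuts off area $2\varepsilon_n$ from the peak or trough of $f$ at $t_i$. If $f(t_i)>0$, then*
$$\big(n|I_i|/f(t_i)\big)^{1/2}\big(s_n(t_i)-\lambda_{i,n}\big)\Rightarrow\mathcal N(0,1).$$

*Conversely, (a) fails if $\liminf n^{3/5}\varepsilon_n<\infty$ and $f(t_i)>0$ for some $1\le i\le k$.*

Theorem 4.2(b) of Davies and Kovac (2004), with $f^{(2)}$ read for $f^{(1)}$, places the constant in (b) between 6 and 12. The correct value is 24. Their proof bounds the length by the sum of two lengths with constant 6, which gives 48 rather than 12. Part (b) also shows that $I_0$ and $I_{k+1}$ must be excluded in (c) and (d).

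All our radii are deterministic and constant along the tube. Local squeezing is not covered.

**4. Spectral densities.**

TEST BED 4.1. The observations are $X_t=\sum_{j\in\mathbb Z}\beta_j\zeta_{t-j}$, $1\le t\le n$. The $\zeta_t$ are i.i.d. $\mathcal N(0,1)$ and $\sum j^2|\beta_j|<\infty$.

Let $f$ be the spectral density and $e_n(\omega)=|\sum_tX_te^{i\omega t}|^2/(2\pi n)$ the periodogram. Let $H_n$ be the polygon with
$$H_n(2\pi m/n)=\frac{2\pi}n\sum_{j=1}^me_n(2\pi j/n),\qquad0\le m<n/2,$$
continued as a constant up to $\pi$. Let $s_n$ be the derivative of the taut string in the tube of radius $\varepsilon_n$ about $H_n$, with any fixed end points in the tube.

THEOREM 4.1. *On Test bed 4.1, Theorems 3.1 and 3.2 hold with $[0,\pi]$ in place of $[0,1]$ and with $\varphi=2\pi f^2$.*

For $\varepsilon_n=C/\sqrt n$ and $f$ not constant on $K$, the uniform error is therefore asymptotic to $(4\pi\max_Kf^2|f'|)^{1/3}h_n$. Section 6.4 of Davies and Kovac (2004) gives the bound $O(((\log n)^2/n)^{1/3})$ away from the extremes, without assuming normality. For Gaussian processes the additional logarithm is not needed.

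**5. Proofs.** We often omit the index $n$. The letters $c$ and $C$ denote positive constants which may change from line to line.

5.1. *Preliminaries.* Put $Z=H_n-F$ and $\Phi(t)=\int_0^t\varphi$. By Komlós, Major and Tusnády (1975) we may assume that, with probability tending to one,
$$\sup_t\big|Z(t)-n^{-1/2}\{W_n(\Phi(t))+V_nF(t)\}\big|\le C\log n/n.\tag{5.1}$$
Here $W_n$ is a standard Brownian motion and $V_n=-W_n(1)$.

Let $\Omega_n$ be the event on which (5.1) holds, $|V_n|\le\sqrt{\log n}$, and
$$|W_n(u)-W_n(u')|\le C\{(|u-u'|+n^{-2})\log n\}^{1/2}$$
on the range of $\Phi$. Lévy's modulus of continuity gives $\mathbb P(\Omega_n)\to1$. On $\Omega_n$,
$$|Z(y)-Z(x)|\le C(h^3|y-x|)^{1/2}+Ch^3\qquad\text{for all }x,y.\tag{5.2}$$

For a level $\lambda$ put $G(x)=G_\lambda(x)=H_n(x)-\lambda x$.

LEMMA 5.1. (a) *Let $a<b$ be the ends of a maximal interval on which $s_n>\lambda$. Then $G(y)-G(x)\ge-2\varepsilon'$ for $a\le x\le y\le b$. If $a$ is not an end of the string, then $G\ge G(a)$ on $[a,b]$. If neither $a$ nor $b$ is an end, then $G(b)\ge G(a)+2\varepsilon'$.*

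(b) *Let $a<a'\le b$. If $G>G(a)$ on $[a',b]$ and $G(b)>G(a)+2\varepsilon'$, then $s_n>\lambda$ somewhere in $(a,a')$.*

PROOF. We use the identity
$$G(y)-G(x)=\int_x^y(s_n-\lambda)+(S_n-H_n)(x)-(S_n-H_n)(y).$$
Part (a) follows because $S_n-H_n$ equals $\varepsilon'$ at an interior $a$ and $-\varepsilon'$ at an interior $b$.

Suppose that (b) fails. Let $y\in[a',b]$ be the largest point such that $s_n\le\lambda$ on $(a,y)$. If $y=b$, the identity gives $G(b)\le G(a)+2\varepsilon'$. Otherwise $s_n$ increases at $y$ and the identity gives $G(y)\le G(a)$. Both are excluded. □

5.2. *The crossing rate.* We first prove (2.2). Let $X=y+\sqrt vW$ and let $\xi$ be its exit time from $(0,2\varepsilon)$. Define
$$m_y(\mathrm dx)=\mathbb E\Big[\exp\Big(-\frac Lv\int_0^\xi X\Big);\ X(\xi)=2\varepsilon,\ \xi\in\mathrm dx\Big].$$
By Girsanov's theorem and an integration by parts, $p(y)$ is $e^{dy/v}$ times the integral in (2.2) with $m_y$ in place of $m$. By the Feynman–Kac formula, $m_y$ has Laplace transform $\chi_q(y)/\chi_q(2\varepsilon)$ for $q\ge0$. Hence $m_y/y$ converges weakly to the finite measure $m$. The integrand is bounded and continuous, so (2.2) follows.

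In the rest of this section the radius is called $\tau$. Let $B=\sqrt vW$ and
$$Q(x)=dx-\tfrac12Lx^2,\qquad X_a(x)=B(a+x)-B(a)-Q(x).$$
Call $a$ *good* if there is a $z>0$ with $X_a\ge0$ on $[0,z]$ and $X_a(z)\ge2\tau$. Call it *$R$-good* if it is good or $X_a\ge0$ on $[0,R]$. The latter property depends only on the increments of $B$ on $[a,a+R]$. Let $P_T$ and $P_T^R$ be the probabilities that $[0,T]$ contains a good point and an $R$-good point, respectively.

LEMMA 5.2. *Let $\mu=\mu(d,L,\tau,v)$, $r>0$ and $d'=d-Lr>0$. Then*
$$\frac{(1-P_T)\,T\mu}{d/d'+dT(vr)^{-1/2}\exp(-d'^2r/(2v))}\le P_T\le\Big(T+\frac{\sqrt{vT}}d\Big)\mu.$$

PROOF. Fix $0<y<2\tau$. A trial started at time $a$ follows $y+X_a$ until it reaches 0, a failure, or $2\tau$, a success. Start the first trial at 0 and each further trial when its predecessor ends. The trials are i.i.d. with success probability $p(y)$.

Let $A_y$ be the event that some trial started in $[0,T]$ succeeds. Let $\nu$ count the trials started in $[0,T]$ up to and including the first success. Wald's identity gives $\mathbb P(A_y)=p(y)\mathbb E\nu$.

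We claim that $\mathbb P(A_y)\to P_T$ as $y\downarrow0$. Suppose $a\in[0,T]$ is good. The trial in progress at time $a$ is then at a positive height, and its later increments dominate those of $X_a$ because $L\ge0$. So it succeeds, and $P_T\le\mathbb P(A_y)$.

Conversely, suppose $A_y$ occurs along a sequence $y\downarrow0$. The durations of the successful trials are bounded, since almost surely $|X_a(x)|\to\infty$ uniformly in $a\in[0,T]$. Any limit of their starting points is therefore good. Fatou's lemma proves the claim.

During a failed trial $dx-B(x)$ increases by at least $y$. Hence
$$y(\mathbb E\nu-1)\le\mathbb E\max_{x\le T}\{dx-B(x)\}\le dT+\sqrt{vT}.$$
Letting $y\downarrow0$ gives the upper bound.

Let $\xi$ be the duration of a trial. Off $A_y$ the $\nu$ trials cover $[0,T]$, so by Wald's identity
$$\mathbb E\nu\;\mathbb E(\xi\wedge T)\ge T(1-\mathbb P(A_y)).$$
Up to time $r$ the trial lies below $y+B(x)-d'x$. The first zero of this process has mean $y/d'$ and density
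$$y(2\pi vx^3)^{-1/2}\exp\{-(d'x-y)^2/(2vx)\}.$$
Since $\mathbb E(\xi\wedge T)\le\mathbb E(\xi\wedge r)+T\,\mathbb P(\xi>r)$, we obtain
$$\limsup_{y\downarrow0}\frac{\mathbb E(\xi\wedge T)}y\le\frac1{d'}+\frac T{\sqrt{vr}}\exp\Big(-\frac{d'^2r}{2v}\Big).$$
The lower bound follows. □

For fixed constants $c$ and $C$, call the parameters *admissible* if
$$c\le d\le C,\qquad0\le L\le C,\qquad c\le v\log n\le C,\qquad\tau\ge1,$$
and either $\tau\le C$ or $L\ge c$. For admissible parameters, $T\ge1$ and $R$ above a constant,
$$0\le P_T^R-P_T\le CTe^{-cR/v}.\tag{5.3}$$

To prove this, apply the Gaussian maximal inequality on unit intervals. Outside an event of the stated probability, $|B(a+x)-B(a)|\le dx/4$ for all $a\in[0,T]$ and $x\ge R/2$. If $\tau\le C$, then
$$4X_a(R/2)-X_a(R)\le-dR/4<-2\tau,\tag{5.4}$$
so $X_a$ cannot stay in $[0,2\tau]$ until time $R$. If $L\ge c$, then $X_a$ is positive after time $R$ and tends to infinity. In either case every $R$-good point is good.

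Define
$$J(d,L,\tau)=\min\Big\{\frac{d^3}{3L},\ \min_{x>0,\ Lx^2\le4\tau}\frac{(2\tau+Q(x))^2}x\Big\},$$
where the first term is infinite for $L=0$. The quotient in the second term is at least $d^2x$, and it is at least $(\tau+dx)^2/x$ when $Lx^2\le2\tau$. It follows that $J$ extends continuously to the compact closure of the admissible triples, with $J(d,L,\infty)=d^3/(3L)$. On that set it is finite, positive and strictly increasing in $d$.

LEMMA 5.3. *Let $R=\log n$. The following hold uniformly over admissible parameters as $n\to\infty$.*

(a) *$2v\log\mu+J(d,L,\tau)\to0$. In particular, $n^{-C}\le\mu\le n^{-c}$.*

(b) *$P_T^R\sim P_T\sim T\mu$ for $1\le T\le3R^2$.*

(c) *Changing $d$ by at most $R^{-2}$ changes $\mu$ by a factor $1+o(1)$.*

PROOF. By passing to subsequences we may assume that $(d,L,\tau)$ converges. We use Schilder's theorem. As $v\to0$, the upper limit of $2v\log\mathbb P(B\in\mathcal A)$ is at most $-\inf_{g\in\mathcal A}\int g'^2$ for closed sets $\mathcal A$ of paths on a bounded interval. For open sets the lower limit is at least this value.

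*Upper bound in (a).* Good points stay good if $d$ and $\tau$ are decreased and $L$ is increased. By continuity of $J$ it suffices to bound $P_1$ for fixed parameters with $L>0$ and $\tau<\infty$.

The paths having a $(d/L)$-good point in $[0,1]$ form a closed set. Let $g$ be the increment of such a path from that point. Then $g\ge Q$ on some $[0,z]$, where either $z=d/L$, or $z<d/L$ and $g(z)\ge Q(z)+2\tau$. We show that $\int_0^zg'^2\ge J$.

Suppose $g_0$ is concave and nondecreasing with $g_0(0)=0$, and that $g\ge g_0$ at $z$ and on the support of $g_0''$. Integration by parts gives $\int_0^z(g-g_0)'g_0'\ge0$, and hence $\int_0^zg'^2\ge\int_0^zg_0'^2$. If $z=d/L$, the choice $g_0=Q$ gives the bound $d^3/(3L)$.

Otherwise put $z_0=2\sqrt{\tau/L}$. For $z\le z_0$ the Cauchy–Schwarz inequality gives the bound $(2\tau+Q(z))^2/z$. For $z>z_0$ let $g_0$ follow $Q$ up to $u=z-z_0$ and then its tangent. Then $g_0(z)=Q(z)+2\tau$ and
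$$\int_0^zg_0'^2=\int_0^u(d-Lx)^2\,\mathrm dx+z_0(d-Lu)^2.$$
The derivative in $u$ is $(d-Lu)(d-Lu-2Lz_0)$, so the minimum over $0\le u\le d/L$ is attained at an end. The end values are $z_0d^2=(2\tau+Q(z_0))^2/z_0$ and $d^3/(3L)$, and both are at least $J$.

Thus $\limsup2v\log P_1\le-J$. In particular $P_1\to0$, and Lemma 5.2 with arbitrarily small fixed $r$ gives $\mu\sim P_1$.

*Lower bound in (a).* The drift is at least $-d$ and is nondecreasing in time. For $y'<y$ the ruin formula and the strong Markov property therefore give
$$p(y')\ge\frac{e^{2dy'/v}-1}{e^{2dy/v}-1}\,p(y).$$
Hence $\mu\ge(2d^2/v)e^{-2dy/v}p(y)$.

Fix a small $y$, and define the following paths with the limiting parameters. If $\tau<\infty$ and $Lx^2\le4\tau$, the line $g(u)=u(2\tau+Q(x))/x$ has slope at least $d$ and so lies above $Q$. A trial succeeds if $B$ stays within $y/4$ of this line on $[0,x]$. If $L>0$ and $B$ stays within $y/4$ of $Q$ on $[0,d/L]$, the trial succeeds with conditional probability tending to one.

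Schilder's theorem gives $\liminf2v\log\mu\ge-J-4dy$. Now let $y\downarrow0$.

*Part (b).* By (a), $T\mu\to0$. Apply Lemma 5.2 with arbitrarily small fixed $r$, and then (5.3).

*Part (c).* Changing $d$ by $\gamma$ in $P_1^R$ amounts to adding a linear drift to $B$ on $[0,R+1]$. On $\{|B(R+1)|\le R^{3/4}\}$ the logarithm of the likelihood ratio is
$$O(|\gamma|R^{3/4}/v+\gamma^2R/v)=o(1).$$
The complement has probability $O(\exp(-cR^{3/2}))$ under both laws, which is negligible compared with $\mu\ge n^{-C}$. Now use (b). □

5.3. *Proof of Theorem* 3.1. We have $\rho^2w=h^3$, $\rho w=\min(h^2,\varepsilon)$ and $1/n\le w\le h\le\rho$. Put $\tau=\varepsilon/(\rho w)\ge1$. By passing to subsequences we may assume that $\tau$ is bounded, the *narrow case*, or tends to infinity, the *wide case*. In the wide case $\rho=w=h$. We may also assume that the string is defined on a fixed neighborhood of $K$. Put
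$$R=\log n,\qquad\gamma=R^{-2},\qquad\delta=R^{-5}.$$

*Step 1: blocks.* Divide $K$ into intervals $K_j$ of length $wT$, where $R^2\le T\le2R^2$. Choose an arbitrary point $u_j\in K_j$ and write $K_j=u_j+wU_j$. Put
$$L_j=f'(u_j)w/\rho,\qquad d_j=d_n(u_j)/\rho,\qquad v_j=\varphi(u_j)/\log n,$$
and $\mu_j=\mu(d_j,|L_j|,\tau,v_j)$. By Brownian scaling, $\mu_j$ is $w$ times the integrand of (3.1) at $u_j$. We prove that
$$\mathbb P(|s_n-f|\le d_n\text{ on }K)-e^{-\Sigma_n}\to0,\qquad\Sigma_n=2T\sum_j\mu_j,\tag{5.5}$$
for every choice of the $u_j$. This implies (3.1), because the $u_j$ can be chosen so that the Riemann sum $\Sigma_n/2$ lies on either side of the integral.

Define
$$Y_j(x)=\frac{H_n(u_j+wx)-H_n(u_j)-f(u_j)wx}{\rho w},\qquad B_j(x)=\frac{W_n(\Phi(u_j)+\varphi(u_j)wx)-W_n(\Phi(u_j))}{\sqrt{w\log n}}.$$
The process $B_j$ is a Brownian motion with variance parameter $v_j$. On $\Omega_n$, for large $n$,
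$$|Y_j(x)-B_j(x)-\tfrac12L_jx^2|\le\delta\qquad\text{for }|x|\le2T.\tag{5.6}$$
Indeed, the remainder in (5.1) contributes $O(R^{-6})$ and the term in $V_n$ contributes $O(T\sqrt w)$. Linearizing $\Phi$ contributes $O(T\sqrt w)$, and the Taylor remainder of $F$ contributes $O(wT^3)$.

In these coordinates a slope $s$ becomes $(s-f(u_j))/\rho$. The function $f+d_n$ becomes $L_jx+d_j$ on $U_j$, and $\varepsilon'$ becomes $\tau$, each up to an error of at most $\delta$. On $\Omega_n$ we also have
$$|B_j(x)-B_j(x')|\le C|x-x'|^{1/2}+o(1).\tag{5.7}$$

In Steps 2 to 4 we work on $\Omega_n$ and consider upper violations, $s_n>f+d_n$, in a block with $L_j\ge0$. The other three cases follow from the reflections $H\mapsto-H$ and $H(x)\mapsto-H(-x)$, which preserve the properties of the string.

*Step 2: localization.* Suppose $t\in K_j$ and $s_n(t)>\lambda=f(t)+d_n(t)$. Let $a<b$ be the ends of the maximal interval about $t$ on which $s_n>\lambda$. Choose $c_0$ with $d_n\ge c_0\rho$. By (5.2), whenever $f\le\lambda-c_0\rho/2$ on $[x,y]$,
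$$G(y)-G(x)\le C_1\rho w-c_0\rho(y-x)/4.\tag{5.8}$$

Since $f'(u_j)\ge0$ and $f'$ is Lipschitz, this applies on $[t-\ell,t]$ with $\ell=c_1\sqrt\rho$ and $c_1$ small. We have $\rho\ell\ge c_1h^{3/2}\gg\varepsilon\ge\rho w$, so $G$ falls by more than $2\varepsilon$ over this interval. Lemma 5.1(a) gives first $a>t-\ell$ and then $G(t)\ge G(a)$. Therefore
$$t-a\le C_2w,\qquad C_2=4C_1/c_0.\tag{5.9}$$

In the wide case fix a small $\eta>0$ and suppose $|f'(u_j)|<\eta$. Then (5.8) applies on $[a,t+2C_2w]$. Lemma 5.1(a) now forces $b\le a+C_2w$ and $2\varepsilon'\le C_1\rho w$, which is false. So these blocks contain no violation.

For the same blocks, Lemma 5.3(a) gives $\mu_j\le\mu(d_j,\eta,\tau,v_j)\le1/n$ if $\eta$ is small. They contribute $o(1)$ to $\Sigma_n$, and we discard them. In both cases all remaining blocks have admissible parameters.

*Step 3: a violation produces an $R$-good point.* From now on $a,b,\lambda$ and $G$ are expressed in the coordinates of the block, and we omit $j$. In the situation of Step 2 we have $\lambda\ge La+d-\delta$. Put $z=\min(b-a,R+1)$. Lemma 5.1(a) and (5.6) give
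$$X_a(x)+\delta x\ge-2\delta\qquad\text{for }0\le x\le z.$$
If $z=b-a$, they also give $X_a(z)+\delta z\ge2\tau-4\delta$, and then $z\ge c$ by (5.7).

Let $x_0$ minimize $X_a(x)+\gamma x/2$ on $[0,z]$. The minimum is at most 0, so $x_0\le5\delta/\gamma$ and $Lx_0\le\gamma/2$. The path started at $a+x_0$ with parameter $d-\gamma$ is
$$X_a(x_0+x)-X_a(x_0)+(\gamma-Lx_0)x.$$
It is nonnegative for $x\le z-x_0$. If $z=b-a$, its final value is at least $X_a(z)+\gamma z/2\ge2\tau$. Otherwise $z-x_0\ge R$. Thus $a+x_0$ is $R$-good for $d-\gamma$. By (5.9) it lies within distance $R$ of $U_j$.

*Step 4: an $R$-good point produces a violation.* Let $a\in U_j$ be at distance at least $2R$ from the ends of $U_j$, and suppose it is $R$-good for $d+\gamma$. Let $z$ be the smaller of $R$ and the first time its path reaches $2\tau$. Put $\lambda=La+d+\gamma/2$. By (5.6),
$$G(a+x)-G(a)\ge\gamma x/2-2\delta>0\qquad\text{for }5\delta/\gamma\le x\le z.$$
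If the path reaches $2\tau$ at $z$, then $z\ge c$ by (5.7), and so $G(a+z)-G(a)>2\tau$.

Otherwise the path stays in $[0,2\tau]$ until time $R$. In the narrow case this is impossible, by (5.7) and the calculation (5.4). In the wide case $f'\ge\eta/2$ on a neighborhood of $u_j$ of fixed size, so (5.2) gives
$$G(a+x)-G(a)\ge\eta x^2/4-Cx>0\qquad\text{for }R\le x\le c/w.$$
At $x=c/w$ this exceeds $2\tau=2\varepsilon/w^2$.

In every case Lemma 5.1(b) gives a point $x\in(a,a+5\delta/\gamma)$ at which the slope of the string exceeds $\lambda$. There $\lambda\ge Lx+d+\delta$, so this is a violation.

*Step 5: combining the blocks.* Let $A_j^+(U,d)$ be the event that $U$ contains an $R$-good point with parameter $d$, for the reflection of $B_j$ that belongs to upper violations. Define $A_j^-(U,d)$ in the same way for lower violations, and let $A_j=A_j^+\cup A_j^-$.

The event $A_j^+$ is preserved when a nondecreasing function is added to $B_j$, and $A_j^-$ is preserved when one is subtracted. The FKG inequality for Brownian increments [Barbato (2005)] says that two such events satisfy $\mathbb P(A_j^+\cap A_j^-)\le\mathbb P(A_j^+)\mathbb P(A_j^-)$. Lemma 5.3 therefore gives, uniformly in $j$ and in intervals $U$ with $1\le|U|\le3R^2$,
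$$\mathbb P\big(A_j(U,d_j\pm\gamma)\big)\sim2|U|\mu_j\to0.\tag{5.10}$$

Let $U_j'$ be $U_j$ shortened by $2R$ at each end, and let $U_j''$ be $U_j$ extended by $R$ at each end. On $\Omega_n$, Steps 3 and 4 give
$$\bigcup_jA_j(U_j',d_j+\gamma)\subset\{|s_n-f|>d_n\text{ somewhere on }K\}\subset\bigcup_jA_j(U_j'',d_j-\gamma).$$
An event $A_j(U_j',\cdot)$ depends only on the increments of $W_n$ within $\Phi(K_j)$, because linearizing $\Phi$ displaces a point by $O(wT^2)$ block units. These events are therefore independent. By (5.10), for either sign, the probability that none of the $A_j(U_j',d_j\pm\gamma)$ occurs is $\exp\{-(1+o(1))\Sigma_n\}$.

Along subsequences with $\Sigma_n\to\infty$ the first inclusion proves (5.5). If $\Sigma_n$ is bounded, the margins $U_j''\setminus U_j'$ add a total probability $O(\Sigma_nR/T)=o(1)$, and the two inclusions prove (5.5). □

5.4. *Proof of Theorem* 3.2.

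PROOF OF (a). Put $L=|f'(t)|w/\rho$ and $\bar\sigma^2=2\varphi(t)\log(1/w)/\log n$. The latter is bounded away from 0 and $\infty$. Comparing the definitions shows that $r_n(t)/\rho$ is the root $d$ of $J(d,L,\tau)=\bar\sigma^2$.

Taking $x=\min(2\tau/d,2\sqrt{\tau/L})$ gives $J\le8\tau d$. Separating the cases $Lx^2\le2\tau$ and $Lx^2>2\tau$ shows that the second term of $J$ is at least $\min(4\tau d,d^2\sqrt{2\tau/L})$. Hence $r_n\asymp\rho$ in the narrow case.

In the wide case the second term of (3.2) is uniformly $o(h)$, and $\log(1/w)\sim\frac13\log n$. If instead $\varepsilon/h^2\to0$, then $\tau=1$, $L\to0$ and $J\to8d$. This proves the assertions about $\max_Kr_n$.

Take the constant threshold $d_n=\rho d$. By Lemma 5.3(a) the integrand in (3.1) is
$$n^{\{\bar\sigma^2-J(d,L,\tau)\}/(2\varphi(t))+o(1)},$$
uniformly, apart from the negligible region discarded in Step 2. Fix $0<\alpha<1$, and recall that $J$ is uniformly continuous and strictly increasing in $d$.

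If $d_n=(1+\alpha)\max_Kr_n$, the exponent is below a negative constant, so the integral tends to 0. If $d_n=(1-\alpha)\max_Kr_n$, the exponent is above a positive constant on an interval of fixed length, so the integral tends to $\infty$. Theorem 3.1 completes the proof. □

PROOF OF (b). Here $\tau=1$ and $L=o(1/\log n)$. Let $R_0$ be a large constant. An $R_0$-good point for $(d,L)$ is $R_0$-good for $(d-LR_0,0)$. By (5.3) and Lemma 5.3,
$$\mu(d,0,1,v)\le\mu(d,L,1,v)\le(1+o(1))\,\mu(d-LR_0,0,1,v).$$
As $L/v\to0$, (2.3) shows that the two bounds are asymptotically equal. We may therefore replace $|f'|$ by 0 in (3.1).

Put $z=\log N_n+2\log\log N_n+x$ and $d_n=z\varphi/(4n\varepsilon)$. Since $z\asymp\log n$, this threshold is allowed in Theorem 3.1. By (2.3), twice the integral in (3.1) is asymptotic to $N_nz^2e^{-z}$, which tends to $e^{-x}$. □

5.5. *Proof of Theorem* 3.3. Put $M_i=[t_i,t_{i+1}]$. Let $\Delta(t)$ be the distance from $t$ to $\{t_1,\dots,t_k\}$, with $\Delta=1$ if $k=0$. Then $|f'|\asymp\Delta$, and $\Delta$ is concave on each $M_i$. Consequently, for $x,y\in M_i$ in either order,
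$$D(x,y):=|F(y)-F(x)-f(x)(y-x)|\asymp(y-x)^2\max_{[x,y]}\Delta.\tag{5.11}$$

Cut each $M_i$ into cells on which $\int\sqrt\Delta=\sqrt\varepsilon$, with at most one smaller cell. By (5.11), $[x,y]$ meets at most $C(1+D(x,y)/\varepsilon)$ cells.

Number the cells from both ends of $M_i$ and give each the smaller of its two numbers. On a cell with number $j\ge3$ we have $\Delta\ge c(j^2\varepsilon)^{1/3}$. It follows that every cell with number $j$ has length $O(\varepsilon^{1/3}j^{-1/3})$, so the fourth powers of the lengths sum to $O(\varepsilon^{4/3})$.

By (5.1) and eighth moments of Brownian oscillations, the largest oscillation of $Z$ on a cell is $O_P(n^{-1/2}\varepsilon^{1/6})=o_P(\varepsilon)$. Thus there is an $\alpha_n=o_P(1)$ such that
$$|Z(y)-Z(x)|\le\alpha_n\{\varepsilon+D(x,y)\}\qquad\text{for all }i\text{ and }x,y\in M_i.\tag{5.12}$$

Let $C_i$ be the least concave majorant of $H_n$ on $M_i$ if $f$ decreases there, and the greatest convex minorant otherwise. We describe the decreasing case and assume $\alpha_n\le\frac12$. For $x\in M_i$ and $\lambda=f(x)$ we have $G_\lambda(y)-G_\lambda(x)=Z(y)-Z(x)-D(x,y)$. Every maximizer $y$ of $G_\lambda$ on $M_i$ therefore satisfies
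$$D(x,y)\le|Z(y)-Z(x)|,\qquad D(x,y)\le2\alpha_n\varepsilon,\qquad G_\lambda(y)-G_\lambda(x)\le\alpha_n\varepsilon.\tag{5.13}$$
The last inequality implies $0\le C_i-H_n\le\alpha_n\varepsilon$.

PROOF OF (a) AND (b). We construct the string. Let $t_i$ be a local maximum, and consider the convex nonincreasing function
$$\Psi(\lambda)=\max_{M_i}G_\lambda-\min_{M_{i-1}}G_\lambda.$$
Take $\lambda=f(t_i)-\kappa_iu^2/2$ with $u\asymp\varepsilon^{1/3}$. By (5.11)–(5.13), uniformly in such $u$,
$$\Psi(\lambda)=\tfrac23\kappa_iu^3+o_P(\varepsilon),$$
and the two extrema are attained at $t_i\pm u(1+o_P(1))$.

Hence $\Psi(\hat\lambda_i)=2\varepsilon'$ has a solution with $u=(1+o_P(1))(3\varepsilon/\kappa_i)^{1/3}$. For this level let $a_i$ be the smallest minimizer and $b_i$ the largest maximizer.

Both $G(t_i)-G(a_i)$ and $G(b_i)-G(t_i)$ equal $\varepsilon+o_P(\varepsilon)$. By (5.12), $G$ falls by at most $o_P(\varepsilon)$ within $[a_i,b_i]$. Together with the extremal properties of $a_i$ and $b_i$, this gives
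$$G(a_i)\le G\le G(b_i)\quad\text{on }[a_i,b_i]\tag{5.14}$$
with probability tending to one. Local minima are treated symmetrically.

At the left end put $a_0=X_{(1)}$. We have $a_0=o_P(\sqrt\varepsilon)$ and $f(0)a_0=O_P(1/n)$, so $G_\lambda(a_0)=o_P(\varepsilon)$ for $\lambda=f(u)$ with $u\asymp\sqrt\varepsilon$. If $f$ decreases on $M_0$, then
$$\max_{M_0}G_\lambda-G_\lambda(a_0)=\tfrac12|f'(0)|u^2+o_P(\varepsilon).$$
Choose $\hat\lambda_0$ to make this equal to $\varepsilon'$, and let $b_0$ be the largest maximizer. Then $b_0=(1+o_P(1))(2\varepsilon/|f'(0)|)^{1/2}$, and $-o_P(\varepsilon)\le G-G(a_0)\le\varepsilon'$ on $[a_0,b_0]$. The increasing case and the right end are symmetric.

On $[b_i,a_{i+1}]$ define $S=C_i-\varepsilon'$ if $f$ decreases and $S=C_i+\varepsilon'$ if it increases. On $[a_i,b_i]$ let $S$ be linear with slope $\hat\lambda_i$. The function $C_i$ touches $H_n$ at $b_i$ and $a_{i+1}$, so the choice of the $\hat\lambda_i$ makes $S$ continuous with the correct end values.

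By (5.13), (5.14) and the bound on the end pieces, $S$ lies in the tube. After a maximum the slope of $C_i$ to the right of $b_i$ is less than $\hat\lambda_i$, because $b_i$ is the largest maximizer. The other junctions are analogous. So $S$ has properties (i)–(iii) of Section 2.1. Hence $S=S_n$, and $I_i$ has ends $a_i$ and $b_i$. This proves (a) and (b). □

PROOF OF (c) AND (d). Let $t\in[b_i,a_{i+1}]$, and let $\Delta_*$ be its distance from the ends of $M_i$. The positions of $b_i$ and $a_{i+1}$ give $\Delta_*^2|f'(t)|\ge c\varepsilon$. For a large constant $A_0$ put
$$x_\pm=t\pm\min\{\Delta_*/2,\ A_0h|f'(t)|^{-2/3}\}.$$
Between $x_-$ and $x_+$ we have $|f'|\asymp|f'(t)|$.

Let $y_\pm$ be the largest maximizer of $G_{f(x_\pm)}$ on $M_i$. The second inequality in (5.13) gives $|y_\pm-x_\pm|<\Delta_*/2$. The first, together with (5.2) and (5.11), gives $|y_\pm-x_\pm|<A_0h|f'(t)|^{-2/3}$.

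Thus $y_-<t<y_+$, and both points are knots of $C_i$. This proves (c). It also gives $f(x_+)\le s_n(t)\le f(x_-)$, which proves the bound in (d).

In the proof of Theorem 3.1 the condition $\varepsilon=o(h^{3/2})$ was used only in Step 2, and we are now in the wide case. For small $\eta$ the bound just proved excludes violations outside the $I_i$ in blocks with $|f'(u_j)|<\eta$. With probability tending to one the other blocks do not meet the $I_i$. Around them $f$ is monotone on neighborhoods of fixed size, so (5.9) follows with a small constant $\ell$. The rest of the proofs of Theorems 3.1 and 3.2(a) is unchanged. □

PROOF OF (e). By the construction,
$$|\hat\lambda_i-f(t_i)|=(1+o_P(1))\tfrac12\kappa_i(3\varepsilon/\kappa_i)^{2/3},$$
while $f-\hat\lambda_i=o_P(\varepsilon^{2/3})$ at $a_i$ and $b_i$. This gives the first assertion.

Suppose $t_i$ is a maximum, and let $x_-<t_i<x_+$ be the adjacent solutions of $f=\lambda_{i,n}$. The extrema defining $\Psi(\lambda_{i,n})$ are attained within $o_P(\varepsilon^{1/3})$ of $x_\pm$. They differ from the values of $G$ at $x_\pm$ by at most the corresponding increments of $Z$. So by (5.1)
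$$\Psi(\lambda_{i,n})=2\varepsilon'+Z(x_+)-Z(x_-)+o_P(n^{-1/2}\varepsilon^{1/6}).$$

A one-sided derivative of $\Psi$ is minus the distance between two extremizers. By convexity it equals $-(1+o_P(1))(x_+-x_-)$ throughout the interval between $\lambda_{i,n}$ and $\hat\lambda_i$. Therefore
$$(x_+-x_-)(\hat\lambda_i-\lambda_{i,n})=Z(x_+)-Z(x_-)+o_P(n^{-1/2}\varepsilon^{1/6}).$$
The increment of $Z$ is asymptotically normal with mean zero and variance $f(t_i)(x_+-x_-)/n$. As $|I_i|=(1+o_P(1))(x_+-x_-)$, the result follows. □

PROOF OF THE CONVERSE. Suppose $\varepsilon_n\le Cn^{-3/5}$ along a subsequence, and put $\lambda=f(t_i)>0$. By (5.1),
$$n^{3/5}\{G(t_i+n^{-1/5}x)-G(t_i)\}\Rightarrow\sqrt\lambda\,W(x)+f''(t_i)x^3/6$$
in $C[0,1]$. The limit has full support among continuous paths starting at zero. With probability bounded away from zero, $G$ therefore rises and falls alternately by more than $2\varepsilon_n$, at least $k+2$ times each.

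Every such rise contains a point with $s_n>\lambda$, and every such fall contains one with $s_n<\lambda$. So $s_n$ has more than $k$ interior local extremes. □

5.6. *Proof of Theorem* 4.1. Theorems 3.1 and 3.2 were derived from Lemma 5.1 and (5.1) alone. The lemma holds here with $\varepsilon'=\varepsilon_n$. We verify (5.1) with $V_n=0$.

Define $X^c$ as $X$, but with the indices of $\zeta$ reduced modulo $n$ to $\{1,\dots,n\}$. Put $r=X-X^c$. The coefficient $\beta_j$ contributes to at most $|j|$ coordinates of $r$, so $\mathbb E\|r\|_1\le2\sum|j\beta_j|$.

Let $\Pi_m$ be the orthogonal projection onto the Fourier vectors with indices $1,\dots,m$. Then $H_n(2\pi m/n)=\|\Pi_mX\|_2^2/n$. The coordinates of $\Pi_mX^c$ are complex Gaussian with bounded variances. Hence, uniformly in $m$,
$$\big|\|\Pi_mX\|_2^2-\|\Pi_mX^c\|_2^2\big|\le2\|r\|_1\|\Pi_mX^c\|_\infty+\|r\|_1^2=O_P(\sqrt{\log n}).$$

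For $0<j<n/2$ the periodogram of $X^c$ at $2\pi j/n$ is $f(2\pi j/n)E_j$, where the $E_j$ are i.i.d. standard exponential. By Komlós, Major and Tusnády (1975) there is a standard Brownian motion $B$ such that, with probability tending to one,
$$\max_{m<n/2}\Big|\sum_{j\le m}(E_j-1)-B(m)\Big|\le C\log n.$$
Since $f$ is Lipschitz, summation by parts gives, with probability tending to one,
$$\sup_{0\le\omega\le\pi}\Big|H_n(\omega)-\int_0^\omega f-\frac{2\pi}n\int_0^{n\omega/(2\pi)}f\Big(\frac{2\pi x}n\Big)\,\mathrm dB(x)\Big|\le\frac{C\log n}n.$$
The stochastic term is a centered Gaussian process with independent increments and variance $n^{-1}\int_0^\omega2\pi f^2$. It can therefore be written as $n^{-1/2}W_n(\Phi(\omega))$, which is (5.1). □
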